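# Error of the Effective Medium Approximation for the Spectra of Complex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effective medium approximation (EMA) replaces the limiting spectral measure $\rho$ of a sparse network by a measure $\rho_E$ obtained from one integral equation. We ask whether its error has a definite sign. For inhomogeneous random graphs with a bounded kernel, we express the error of the logarithmic potential exactly as a positive mixture of products of eight Stieltjes transforms. We apply this to the static model of scale free networks, with any mean degree $p$ and degree exponent $\lambda>2$. EMA strictly overestimates the mean of $\log(\eta^2+\mu^2)$ for every $\eta>0$. The difference $\rho-\rho_E$ is the eighth derivative of a function $K$ with $\int_{-R}^R|K|=o(R)$ if and only if $\lambda>5/2$, and $K$ is then nonnegative. As $p\to\infty$, the error of the distribution function on each window $|\mu|\le M\sqrt p$ is of order $p^{-2}$, with an explicit profile. For Erdős–Rényi graphs, the maximal error on the whole line is asymptotic to $1/(4\pi p^2)$.

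## 1 Introduction

The static model of Goh, Kahng and Kim [1] is one of the simplest random networks with a power-law degree distribution. Its spectral density was calculated for large mean degree $p$ by Rodgers et al. [2]. At finite $p$, the exact description involves an unknown probability distribution of resolvents, and approximations are commonly used instead.

Semerjian and Cugliandolo [3] treated Erdős–Rényi graphs by restricting the replica action to Gaussian trial functions. This is the effective medium approximation (EMA). Nagao and Rodgers [4] extended it to the static model. Their integral equation fitted numerical spectra well, except near the band center.

Several facts about the accuracy of EMA are known in the homogeneous case. It reproduces the $1/p$ correction of Rodgers and Bray [5], which Enriquez and Ménard [6] established at the level of moments. Its first incorrect moment is the eighth [7, 8]. It is exact for a block matrix model in the limit of infinite block size [8, 9], and it can be derived from a variational form of the cavity method [10]. For the network itself it is regarded as uncontrolled [11]. For bounded inhomogeneous kernels, Avena, Hazra and Malhotra [12] described the exact measure and asked how close it is to its large-degree limit.

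A variational approximation usually gives a bound. Here the integrals oscillate and the number of replicas tends to zero, so the derivation gives none. In this paper we ask whether the error of EMA nevertheless has a sign, and we find that it does.

On the imaginary axis, EMA bounds the logarithmic potential for every integrable kernel (Theorem 1). On the real axis, it behaves like a quadrature rule with a definite remainder. If the expected degrees $d(x)$ are square integrable, then every real $f\in C^8$ which is bounded together with its first eight derivatives satisfies
$$
\int f\,d\rho-\int f\,d\rho_E=\frac{f^{(8)}(\xi)}{20160}\int_0^1d(x)^2dx \tag{1.1}
$$
for some real $\xi$. In the static model, the positivity behind (1.1) persists exactly for degree exponents above $5/2$ (Theorem 2). These results hold at every $p>0$. For $p\to\infty$ we also find the leading error of the distribution function, on bounded scaled windows for the static model (Theorem 3) and on the whole line for Erdős–Rényi graphs (Theorem 4).

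The closest comparison theorem we know is due to Heinävaara [13]. It states that the classical convolution of compactly supported measures dominates their free convolution on functions with $f^{(4)}\ge0$. Higher-order convex orders under free convolution were studied by Soong [14]. The homogeneous EMA is a free compound Poisson law, but $\rho$ is not its classical counterpart, so a different argument is needed. We use an interpolation, in the spirit of those for diluted spin glasses [15] and for Gaussian and free matrices [16].

The interpolation is constructed in §2, and the exact error formula is derived in §3. In §4 we pass to unbounded kernels, and in §5 to the real axis. The limit $p\to\infty$ is treated in §6, and the band center and band edge in §7.

## 2 Interpolation Method

A *kernel* is a symmetric, nonnegative, integrable function $\kappa$ on $(0,1]^2$, continuous almost everywhere, with $\|\kappa\|_1>0$. We write $d(x)=\int\kappa(x,y)dy$. The static model has
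$$
\kappa(x,y)=p\,w(x)w(y),\qquad w(x)=(1-\alpha)x^{-\alpha},\qquad 0\le\alpha<1. \tag{2.1}
$$
Its degree exponent is $\lambda=1+1/\alpha$, and $\alpha=0$ gives Erdős–Rényi graphs.

Give $N$ nodes independent uniform types, and join nodes of types $x,y$ independently with probability $\min(1,\kappa(x,y)/N)$. For bounded $\kappa$ we use the following standard facts [12, 17, 18]. The graph converges locally to the tree in which the children of a node of type $x$ form a Poisson process of intensity $\kappa(x,y)dy$. The mean eigenvalue distribution of the adjacency matrix converges to the mean spectral measure $\rho$ at the root. This measure has all moments, and the resolvent at the root is the limit of those of the truncated trees.

Changing an edge is a perturbation of rank two. Hence the distribution functions belonging to $\kappa$ and $\kappa'$ differ by at most $\|\kappa-\kappa'\|_1$. The limit $\rho$ therefore exists for every kernel and is continuous in $\kappa\in L^1$.

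In [4], node $j$ has type $j/N$, and edges are independent with probabilities $f_{jl}$. This gives the same $\rho$. Indeed, deleting the first $\epsilon N$ nodes changes the distribution function by $O(\epsilon)$, and $Nf_{jl}=\kappa(j/N,l/N)+o(1)$ uniformly on the others.

Let $\mathcal C$ be the set of Stieltjes transforms $g(z)=\int(z-\mu)^{-1}\nu(d\mu)$, $\operatorname{Im}z>0$, of symmetric probability measures. These are exactly the analytic maps into the lower half-plane with $g(-\bar z)=-\overline{g(z)}$ and $i\eta g(i\eta)\to1$ as $\eta\to\infty$. They satisfy $|g|\le1/\operatorname{Im}z$ and $g(i\eta)=-i|g(i\eta)|$. The set $\mathcal C$ is closed under averaging, and the characterisation shows that
$$
\frac{h}{1-c\,hg}=\frac1{1/h-cg}\in\mathcal C\qquad(g,h\in\mathcal C,\ c\ge0). \tag{2.2}
$$

The EMA equation of [4] is
$$
\frac1{\sigma_x}=z-\int\kappa(x,y)\frac{\sigma_y}{1-\sigma_x\sigma_y}\,dy,\qquad\sigma_x\in\mathcal C. \tag{2.3}
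$$
We show in §4 that it has a unique solution. The measure $\rho_E$ is defined by its Stieltjes transform $\int\sigma_xdx$.

Until the end of §3, $\kappa$ is bounded. We treat a fraction $t\in[0,1]$ of the edges exactly and the rest by EMA. That is, we seek random $G_x\in\mathcal C$, with laws $Q_x$ and means $\sigma_x$, such that
$$
G_x=\frac1{z-\Lambda_x-Y_x},\qquad
\Lambda_x=(1-t)\int\kappa(x,y)\frac{\sigma_y}{1-\sigma_x\sigma_y}\,dy. \tag{2.4}
$$
Here $Y_x$ is the sum of the points of a Poisson process on $\mathcal C$ with intensity $\nu_x=t\int\kappa(x,y)Q_y\,dy$.

To construct a solution, iterate (2.4) on the tree with kernel $t\kappa$, starting from $1/z$ at every node. By (2.2) the iterates lie in $\mathcal C$. At $z=i\eta$ with $\eta\ge1$ we have $1-\sigma_x\sigma_y\ge1$ and $|\sigma_x|\le1$. One step therefore multiplies the distance $\sup_x\mathbb E|G_x-\tilde G_x|$ by at most $2\|\kappa\|_\infty/\eta^2$. This is below $1/2$ for $\eta\ge\eta_0=1+2\|\kappa\|_\infty^{1/2}$.

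The iterates thus converge almost surely at all rational $\eta\ge\eta_0$, and by Vitali's theorem at all $z$. The limit satisfies (2.4) on the imaginary axis, which gives $i\eta G_x(i\eta)\to1$. Hence it lies in $\mathcal C$ and satisfies (2.4) everywhere.

At $z=i\eta$, $\eta\ge\eta_0$, the same estimate shows that the iteration contracts the laws in the Wasserstein distance $\sup_xW_1$. One step is Lipschitz in $(t,\eta)$. The fixed point $(Q,\sigma,\Lambda)$ is therefore Lipschitz in $(t,\eta)$.

Let $\rho_t$ have Stieltjes transform $\int\sigma_xdx$, so that $\rho_0=\rho_E$ and $\rho_1=\rho$. At every $z=i\eta$,
$$
\frac1{|G_x|}=\eta+|\Lambda_x+Y_x|,\qquad\mathbb E|\Lambda_x+Y_x|\le\frac{d(x)}\eta. \tag{2.5}
$$
Thus $\eta^2(1-\eta|\sigma_x|)\le d(x)$, and letting $\eta\to\infty$ gives
$$
\int\mu^2d\rho_t\le\|\kappa\|_1. \tag{2.6}
$$

We next differentiate $L_t(z)=\int\log(z-\mu)\,d\rho_t$ in $t$. Take $z=i\eta$, $\eta\ge\eta_0$, and put $\phi(a,b)=-\log(1-ab)$. Regard $Q,\sigma,\Lambda$, evaluated at this $z$, as independent variables in the Bethe-type functional
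$$
\begin{aligned}
\Phi={}&\int\big\{\mathbb E\log(z-\Lambda_x-Y_x)+\Lambda_x\sigma_x\big\}dx\\
&+\frac12\iint\kappa(x,y)\Big\{t\iint\phi\,dQ_xdQ_y-(1-t)\phi(\sigma_x,\sigma_y)\Big\}dxdy.
\end{aligned}
$$
For a Poisson sum $Y$ of finite intensity $\nu$, the first variation of $\mathbb Ef(Y)$ is $\int\mathbb E[f(Y+g)-f(Y)]\,\delta\nu(dg)$ [19]. Adding a point $g$ changes the logarithm in $\Phi$ by $-\phi(G_x,g)$. At the solution of (2.4), the variations of the two lines in $Q$ therefore cancel. The variation in $\Lambda$ vanishes because $\sigma_x=\mathbb EG_x$. The variation in $\sigma$ vanishes by the formula for $\Lambda_x$.

Along line segments, the second variation of $\Phi$ is bounded by a constant times the squared distance. This holds because its integrands have bounded derivatives and, for differences of probability measures,
$$
\Big|\iint f\,d(Q-\tilde Q)\,d(Q'-\tilde Q')\Big|\le\|\partial_1\partial_2f\|_\infty W_1(Q,\tilde Q)W_1(Q',\tilde Q').
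$$
Since the solution is Lipschitz in $(t,\eta)$, only the explicit dependence of $\Phi$ contributes to its derivatives.

The derivative in $z$ is $\int\sigma_xdx$, and $\Phi-\log z\to0$ as $\eta\to\infty$. Hence $\Phi=L_t$. The derivative in $t$ then gives
$$
\partial_tL_t=-\frac12\iint\kappa(x,y)\big\{\mathbb E\phi(G_x,G'_y)-\phi(\sigma_x,\sigma_y)\big\}dxdy, \tag{2.7}
$$
where $G'_y$ has law $Q_y$ and is independent of $G_x$.

## 3 Error Formula

The quantity to be calculated is
$$
\Delta(z)=\int\log(z-\mu)\,d(\rho_E-\rho)=L_0(z)-L_1(z).
$$
Let $h$ be $G'_y$ or $\sigma_y$, each with probability $1/2$. In (2.7) we replace the two random arguments by their means one at a time. The symmetry of $\kappa$ gives
$$
\Delta=\int_0^1dt\iint\kappa(x,y)\,\mathbb E[\phi(G_x,h)-\phi(\sigma_x,h)]\,dxdy. \tag{3.1}
$$

We evaluate this expectation by revealing the branches of the root one at a time. Give the points of $Y_x$ independent uniform arrival times in $[0,1]$. Let $Y(u)$ be the sum of the points present at time $u$, and let $\mathcal F_u$ be the associated filtration. The martingale $\Gamma_u=\mathbb E[G_x|\mathcal F_u]$ runs from $\sigma_x$ to $G_x$. It equals $\psi(u,Y(u))$, where
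$$
\psi(u,a)=\mathbb E\frac1{z-\Lambda_x-a-Y(1-u)},\qquad
\partial_u\psi=-\int[\psi(u,a+g)-\psi(u,a)]\,\nu_x(dg).
$$
For an additional independent point $g$, put $G_x^+=1/(z-\Lambda_x-Y_x-g)$. Since $G_x^+-G_x=gG_xG_x^+$, the arrival of $g$ changes $\Gamma_u$ by $gB$, where
$$
B=\mathbb E[G_xG_x^+\,|\,\mathcal F_u,g].
$$
The generator of $Y$ and Taylor's formula now give
$$
\begin{aligned}
\frac d{du}\mathbb E\phi(\Gamma_u,h)
&=\int\mathbb E\big[\phi(\Gamma_u+gB,h)-\phi(\Gamma_u,h)-gB\,\partial_1\phi(\Gamma_u,h)\big]\nu_x(dg)\\
&=\int\!\!\int_0^1(1-\theta)\,\mathbb E[(HgB)^2]\,d\theta\,\nu_x(dg),
\end{aligned}
$$
with
$$
H=\frac h{1-h(\Gamma_u+\theta gB)}.
$$
Substitution into (3.1) yields the error formula
$$
\boxed{\ \Delta(z)=\frac14\iiint\kappa(x,y)\kappa(x,y')\,\mathbb E[(HgB)^2]\,dx\,dy\,dy'.\ } \tag{3.2}
$$
Here $g$ has law $Q_{y'}$. The expectation also includes $t,\theta,u\in[0,1]$, with densities $2t$, $2(1-\theta)$ and $1$.

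The function $\Gamma_u+\theta gB$ is a conditional mean of $(1-\theta)G_x+\theta G_x^+$. Hence it belongs to $\mathcal C$, and so does $H$ by (2.2). Let $\tilde G_x,\tilde G_x^+$ be obtained by resampling the points arriving after time $u$. Then
$$
\mathbb E[(HgB)^2]=\mathbb E[H\cdot H\cdot g\cdot g\cdot G_x\cdot G_x^+\cdot\tilde G_x\cdot\tilde G_x^+], \tag{3.3}
$$
and all eight factors belong to $\mathcal C$. In particular, both sides of (3.2) are analytic, so (3.2) holds in the whole upper half-plane.

If $(D_1,\dots,D_8)$ is uniform on the probability simplex, Feynman's parametrisation states that
$$
\prod_{k=1}^8(z-\mu_k)^{-1}=\mathbb E\Big(z-\sum_kD_k\mu_k\Big)^{-8}.
$$
Applying it to (3.3), we obtain a positive measure $\omega$ with
$$
\Delta(z)=\int\frac{\omega(d\mu)}{(z-\mu)^8},\qquad\omega(\mathbb R)=\frac14\int d(x)^2dx. \tag{3.4}
$$
Differentiation in $z$ and Stieltjes inversion give, in the sense of distributions,
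$$
\rho-\rho_E=\omega^{(8)}/7!. \tag{3.5}
$$

As a check, take $\kappa\equiv p$. The measures of the eight factors have mean second moments adding up to $8p+4$. So the eighth and tenth moments of $\rho-\rho_E$ are $2p^2$ and $10p^2+20p^3$, in agreement with the known moments [7, 8].

## 4 Integral Equation

Let $\kappa$ now be any kernel. With $v_x=|\sigma_x(i\eta)|$, equation (2.3) reads
$$
1=\eta v_x+\int\kappa(x,y)q_{xy}\,dy,\qquad q_{xy}=\frac{v_xv_y}{1+v_xv_y}. \tag{4.1}
$$
Let $v',q'$ belong to a solution for $\kappa'$, and put $e_x=\operatorname{sgn}(v_x-v'_x)$. Subtract the two equations, multiply by $e_x$ and integrate. Since $(q_{xy}-q'_{xy})(e_x+e_y)\ge0$, symmetrisation gives
$$
\eta\|v-v'\|_1\le\|\kappa-\kappa'\|_1. \tag{4.2}
$$
This proves uniqueness, and also the weak continuity of $\rho_E$ in $\kappa$.

For existence, take $\kappa_n=\min(\kappa,n)$. By (4.2), a subsequence of the solutions converges for almost every $x$ at all rational $\eta$. By Vitali's theorem it converges at all $z$. The bound $v_x\ge(\eta+d(x)/\eta)^{-1}$ puts the limit in $\mathcal C$. Dominated convergence then gives (2.3).

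At $z=i\eta$, the product in (3.3) equals the product of the eight moduli. Put
$$
a(x)=\frac{\eta}{\eta^2+d(x)+1}.
$$
By (2.5), the reciprocal moduli of $G_x$ and $G_x^+$ have means at most $1/a(x)$. For $g$ the bound is $1/a(y')$. For $H$ it is $1/a(y)$, because $1/|H|\le1/|h|+1/\eta$ and $1/|\sigma_y|\le\mathbb E(1/|G_y|)$. Jensen's inequality for the convex function $1/(r_1\cdots r_8)$ gives
$$
\Delta(i\eta)\ge\frac14\int a(x)^4\Big(\int\kappa(x,y)a(y)^2dy\Big)^2dx>0. \tag{4.3}
$$
Weak continuity and (2.6) show that $\Delta$ converges when the truncation is removed. By Fatou's lemma, (4.3) therefore holds for every kernel. Since $\rho$ and $\rho_E$ are symmetric, we have proved the following.

**Theorem 1.** *For every kernel, (2.3) has a unique solution up to null sets of $x$, and*
$$
\int\log(\eta^2+\mu^2)\,d\rho<\int\log(\eta^2+\mu^2)\,d\rho_E\qquad\text{for all }\eta>0.
$$

Two consequences are
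$$
\int|\mu|\,d\rho<\int|\mu|\,d\rho_E,\qquad\rho(\{0\})\ge\rho_E(\{0\}). \tag{4.4}
$$
The first follows from $\pi|\mu|=\int_0^\infty\log(1+\mu^2/\eta^2)d\eta$. The second follows on dividing by $\log\eta^2<0$ and letting $\eta\to0$. Thus EMA always overestimates the graph energy and never overestimates the weight at zero.

## 5 Sign of the Error

Call a continuous function $K$ a *remainder function* if
$$
K^{(8)}=\rho-\rho_E\ \text{ as distributions},\qquad\int_{-R}^R|K|\,d\mu=o(R). \tag{5.1}
$$
There is at most one, since the second condition excludes nonzero polynomials. Test (5.1) against $(z-\mu)^{-1}$ times a cutoff, remove the cutoff and integrate in $z$. This gives
$$
\Delta(z)=7!\int\frac{K(\mu)}{(z-\mu)^8}d\mu,\qquad\Delta(i\eta)=o(\eta^{-7})\quad(\eta\to\infty). \tag{5.2}
$$
If $K$ is integrable, then $\eta^8\Delta(i\eta)\to7!\int K$. By (4.3) and Fatou's lemma, this implies
$$
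7!\int K\,d\mu\ge\frac14\int d(x)^2dx. \tag{5.3}
$$

**Square integrable degrees.** Suppose $d\in L^2$. The measures $\omega_n$ belonging to $\min(\kappa,n)$ have masses at most $\frac14\int d^2$. Any vague limit $\omega$ satisfies (3.5). Its eighth derivative is a finite measure, so it has a continuous density $7!K\ge0$. This $K$ is a remainder function, and the mass bound gives equality in (5.3). Note that $4\cdot7!=20160$.

By a cutoff, the identity
$$
\int f\,d\rho-\int f\,d\rho_E=\int f^{(8)}K\,d\mu \tag{5.4}
$$
extends to $f$ with bounded derivatives of orders $0,\dots,8$. The mean value theorem gives (1.1).

Suppose in addition that $\int|\mu|^7d\rho<\infty$. If $f^{(8)}$ has compact support, a cutoff at scale $R$ changes it uniformly by $O(1/R)$. Taking $f\ge0$ equal to $|\mu|^7$ near infinity shows that $\int|\mu|^7d\rho_E<\infty$. It follows that (5.4) holds whenever $f^{(8)}$ has compact support.

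Every $f$ with $f^{(8)}\ge0$ is an increasing limit of such functions: keep its Taylor polynomial of degree seven at $0$ and truncate $f^{(8)}$. Hence $\int f\,d\rho\ge\int f\,d\rho_E$, with the value $+\infty$ allowed.

**The static model with $\alpha<2/3$.** Use the kernels $p\,w_n(x)w_n(y)$, where
$$
w_n=\frac{\min(w,n)}{\int\min(w,n)\,dx}. \tag{5.5}
$$
For large $n$ we have $1-\alpha\le w_n\le2w$. Let $d_n=pw_n$ and $z=i\eta$, $\eta\ge1$. The constants below depend only on $p$ and $\alpha$.

Types $y\in[1/2,1]$ have bounded $d_n(y)$. By (2.5) and Markov's inequality, they satisfy $|G_y|\ge c/\eta$ with probability at least $1/2$. In particular $|\sigma_y|\ge c/(2\eta)$. These types carry a fraction of $d_n(x)$ which is bounded below. Therefore
$$
\frac1{|G_x|}\ge\eta+\frac c\eta\{\mathcal N_x+(1-t)d_n(x)\},
$$
where $\mathcal N_x$ is Poisson with mean at least $ct\,d_n(x)$.

The Poisson lower tail bound gives $\mathbb E(r+\mathcal N_x)^{-4}\le C(r+\mathbb E\mathcal N_x)^{-4}$ for $r\ge1$. Thus $\mathbb E|G_x|^4\le C\eta^4(\eta^2+d_n(x))^{-4}$. We insert this into (3.2), using $|H|,|g|\le1/\eta$ and $|G_x^+|\le|G_x|$, and obtain
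$$
\Delta_n(i\eta)\le C\int\frac{d_n(x)^2}{(\eta^2+d_n(x))^4}dx.
$$
Since $7\int_R^\infty(\eta-R)^6(\eta+i\mu)^{-8}d\eta=(R+i\mu)^{-1}$, it follows for $R\ge1$ that
$$
\int\frac{R\,\omega_n(d\mu)}{R^2+\mu^2}=7\int_R^\infty(\eta-R)^6\Delta_n(i\eta)d\eta
\le C\int\min\Big(\frac{d^2}R,\,d^{3/2}\Big)dx.
$$
For $\alpha<2/3$ we have $d\in L^{3/2}$, so the right side tends to zero. Hence $\omega_n([-R,R])=o(R)$ uniformly in $n$. A vague limit again gives a nonnegative remainder function. By (5.3), it is not integrable when $\alpha\ge1/2$.

**The static model with $\alpha\ge2/3$.** Restrict (4.3) to $d(x),d(y)\le\eta^2$. For large $\eta$,
$$
\Delta(i\eta)\ge c\eta^{-8}\int_{d(x)\le\eta^2}d(x)^2dx\ge c'\eta^{-4-2/\alpha}\ge c'\eta^{-7}.
$$
This is incompatible with (5.2). We collect the results.

**Theorem 2.** *(a) For every kernel with $d\in L^2$, the remainder function exists, is nonnegative and has integral $\int d^2/20160$. Formula (1.1) holds. If also $\int|\mu|^7d\rho<\infty$, as is the case for bounded kernels, then $\int f\,d\rho\ge\int f\,d\rho_E$ for every $f\in C^8$ with $f^{(8)}\ge0$.*

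*(b) In the static model with any $p>0$, the remainder function exists if and only if $\alpha<2/3$, that is, $\lambda>5/2$. It is then nonnegative. It is integrable if and only if $\alpha<1/2$, that is, $\lambda>3$.*

## 6 Perturbation Theory

We now evaluate (3.2) for the static model as $p\to\infty$. Fix $\alpha$ and $M>0$. From here on, $G_x(z)$ stands for $\sqrt p\,G_x(\sqrt p\,z)$, and the other Stieltjes transforms are scaled in the same way.

**The unperturbed equation.** The equation of [2] is
$$
s_0(x)=\frac1{z-w(x)S},\qquad S=\int w\,s_0\,dx. \tag{6.1}
$$
Call a solution $(z,S)$ *admissible* if $\operatorname{Im}z\ge0\ge\operatorname{Im}S$ and $\inf_x|z-w(x)S|>0$. For $\alpha=0$ and $|\operatorname{Re}z|\le2$, the quadratic equation has exactly one admissible root. It satisfies $|S|\le1\le|z-S|$.

Let $\alpha>0$. No real pair with $ws_0\in L^2$ solves (6.1). Indeed, $S=0$ would give $S=1/z$. If $S\ne0$, square integrability forces $z/S<1-\alpha$, and then $S^2=\int w/(z/S-w)<0$.

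For an admissible pair, put $b=-\operatorname{Im}S$. Then
$$
b=\operatorname{Im}z\int w|s_0|^2dx+b\int w^2|s_0|^2dx. \tag{6.2}
$$
If $b=0$, the pair is real, $S\neq0$ and $ws_0$ is bounded, which we have excluded. Hence $b>0$ and $|S|\le\|ws_0\|_2\le1$.

Suppose that $b\to0$ along admissible pairs with $|z|\le M+1$. Then (6.2) gives $\operatorname{Im}z\to0$. Fatou's lemma and uniform integrability produce a real solution with $ws_0\in L^2$, which is impossible. So $b\ge c_0>0$ for $|z|\le M+1$.

Two distinct admissible solutions at the same $z$ would satisfy $\int(ws_0)(ws'_0)=1$. Equality in the Cauchy–Schwarz inequality would make these two functions complex conjugates. Both have negative imaginary part, so the admissible solution is unique. Its existence follows from the limit taken below.

**A bound near the real axis.** We use the weights (5.5) with $n\ge p$. Equation (2.4) becomes $G_x=1/(z-\Sigma_x)$, where
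$$
\Sigma_x=(1-t)w_n(x)\int\frac{w_n(y)\sigma_y}{1-\sigma_x\sigma_y/p}dy+\frac1p\sum_iG_i.
$$
The points $G_i$ have intensity $tp\,w_n(x)\int w_n(y)Q_ydy$. Define
$$
T(s)=\frac1s+\frac s{1-s^2/p},\qquad m_p=\min_{0<s<\sqrt p}T(s)=2+O(1/p).
$$
Let $\mathcal D$ be the rectangle $p^{-3}\le\operatorname{Im}z\le1$, with $|\operatorname{Re}z|\le M$ if $\alpha>0$ and $|\operatorname{Re}z|\le m_p-p^{-3/2}$ if $\alpha=0$. Put $A=4/\{c_0(1-\alpha)\}$ in the first case and $A=2$ in the second. We claim that for large $p$,
$$
\mathbb P(|G_x|>A)\le\epsilon_p:=e^{-p^{1/5}}\qquad\text{for all }x,\ t,\ n\ge p,\ z\in\mathcal D. \tag{6.3}
$$

We use the continuity argument familiar from local laws [20]. The claim is trivial at $\operatorname{Im}z=1$, and $|\partial_zG_x|\le p^6$ in $\mathcal D$. Descending in steps of at most $p^{-6}$, it suffices to deduce (6.3) at a point $z$ from the same statement with $A+1$ in place of $A$.

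Assume this weaker statement. Since $|G_x|\le p^3$ always, each moment of $G_x$ is bounded. With $S=\int w_n\sigma\,dx$ and $b=-\operatorname{Im}S$, we have
$$
\mathbb E|\Sigma_x-w_n(x)S|^2\le Cw_n(x)^2/p. \tag{6.4}
$$
Consider any sequence with $p\to\infty$ and $(z,S)\to(z_*,S_*)$. Then $1/G_x\to z_*-w(x)S_*$ in probability, and this limit has modulus at least $1/(A+1)$. By dominated convergence, $(z_*,S_*)$ is admissible, and
$$
G_x\to s_0(x)\quad\text{in }L^q\text{ for all }q<\infty. \tag{6.5}
$$

The variable $W=-\operatorname{Im}\Sigma_x$ is a nonnegative constant plus a Poisson sum of positive terms. Its mean is at least $(1-C/p)w_n(x)b$, because
$$
-\operatorname{Im}\frac{\sigma_y}{1-\sigma_x\sigma_y/p}=\frac{|\operatorname{Im}\sigma_y|+|\sigma_y|^2|\operatorname{Im}\sigma_x|/p}{|1-\sigma_x\sigma_y/p|^2}.
$$
Its variance is at most $w_n(x)\beta^2/p$, where $\beta^2=\int w_n(y)\mathbb E(\operatorname{Im}G_y)^2dy$. Such sums obey $\mathbb P(W\le\mathbb EW-r)\le\exp(-r^2/(2\operatorname{Var}W))$. Therefore
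$$
\mathbb P\big(W\le w_n(x)b/2\big)\le\exp\{-p\,w_n(x)b^2/(10\beta^2)\}. \tag{6.6}
$$

*The case $\alpha>0$.* All limit points are admissible, so $b\ge c_0/2$ for large $p$. Also $\beta\le C$. Both $|G_x|$ and $|G_x^+|$ are at most $1/W$, so (6.6) gives
$$
\mathbb P\Big(\max(|G_x|,|G_x^+|)>\frac4{c_0w_n(x)}\Big)\le e^{-cp\,w_n(x)}. \tag{6.7}
$$
This implies (6.3).

*The case $\alpha=0$.* Admissibility of the limit points gives $|z-S|\ge1-o(1)$ and $|S|\ge c$. Then (6.4) gives $\mathbb EG^2=S^2+O(1/p)$. Average the identity $G(z-\Sigma)=1$ and apply the Mecke formula [19]. With $G'$ an independent copy of $G$,
$$
zS-1=(1-t)\frac{S^2}{1-S^2/p}+t\,\mathbb E\frac{GG'}{1-GG'/p}=\frac{S^2}{1-S^2/p}+O(p^{-2}).
$$
Thus $z=T(S)+O(p^{-2})$. If $b$ is small, then $\operatorname{Re}T(S)=T(\operatorname{Re}S)+O(b^2)$ and $|T(\operatorname{Re}S)|\ge m_p$. The definition of $\mathcal D$ therefore forces $b\ge cp^{-3/4}$.

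Next, $|\operatorname{Im}G|=|G|^2(\operatorname{Im}z+W)$. Averaging gives $\operatorname{Im}z\le Cb$. Squaring, and using $\mathbb EW\le2b$, gives
$$
\beta^2\le C(b^2+\beta^2/p)+p^6\epsilon_p.
$$
Hence $\beta\le Cb$, and (6.6) yields $\mathbb P(|G|>2/b)\le e^{-cp}$.

Discard from $\Sigma$ the points with $|G_i|>2/b$. They are present with probability at most $pe^{-cp}$, and contribute at most $p^3e^{-cp}$ to the mean. The remaining sum has jumps $O(p^{-1/4})$ and variance $O(1/p)$. Bernstein's inequality gives $\mathbb P(|\Sigma-S|>1/4)\le Ce^{-cp^{1/4}}$. Since $|z-S|\ge1-o(1)$, this proves (6.3).

**The leading error.** In the scaled variables, (3.2) reads
$$
p^2\Delta_n(\sqrt p\,z)=\frac14\iiint w_n(x)^2w_n(y)w_n(y')\,\mathbb E[(HgB)^2]\,dx\,dy\,dy'.
$$
Here $G_x^+=G_x/(1-G_xg/p)$ and $H=h/(1-h\Gamma/p)$, where $\Gamma$ is a conditional mean of $(1-\theta)G_x+\theta G_x^+$.

All eight factors are bounded by $p^3$. By (6.3) and Markov's inequality, they and $\Gamma$ are bounded by a constant outside an event of probability $O(p^3\epsilon_p)$. Suppose $z\in\mathcal D$ tends to a real point $m$. Then (6.5) shows that the expectation tends to $s_0(x)^4s_0(y)^2s_0(y')^2$. Its modulus is at most $Cw_n(x)^{-4}$, by (6.7) if $\alpha>0$ and by boundedness if $\alpha=0$. Dominated convergence gives
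$$
p^2\Delta_n(\sqrt p\,z)\to\Psi(m):=\frac14\int w^2s_0^4\,dx\,\Big(\int w\,s_0^2\,dx\Big)^2. \tag{6.8}
$$
This holds along every such sequence. Hence $\Psi$ is continuous, and the convergence is uniform in $n\ge p$ and along the lower side of $\mathcal D$.

Let $F_t$ be the distribution function of $\rho_t$. By (6.3), the scaled measure gives mass at most $Cr$ to $[m-r,m+r]$ whenever $m+ip^{-3}\in\mathcal D$ and $r\ge p^{-3}$. The function $\pi^{-1}\arg(m+i\eta-\mu)$ differs from $1_{\mu>m}$ by at most $\min(1,\eta/|m-\mu|)$. Summing over dyadic distances, we find
$$
F_t(\sqrt p\,m)=1-\frac1\pi\operatorname{Im}L_t\big(\sqrt p\,(m+ip^{-3})\big)+O(p^{-3}\log p).
$$
Subtract the cases $t=1$ and $t=0$, apply (6.8), and let $n\to\infty$ at fixed $p$. The estimate passes to the limit at continuity points. For $\alpha>0$ it extends to all points by right continuity, since $M$ is arbitrary. For $\alpha=0$ there is no truncation. Writing $F,F_E$ for the distribution functions of $\rho,\rho_E$, we have the following result.

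**Theorem 3.** *In the static model with fixed $\alpha$, as $p\to\infty$,*
$$
F(\sqrt p\,m)=F_E(\sqrt p\,m)+\frac{\operatorname{Im}\Psi(m)}{\pi p^2}+o(p^{-2}). \tag{6.9}
$$
*This is uniform for $|m|\le M$ if $0<\alpha<1$, and for $|m|\le m_p-p^{-3/2}$ if $\alpha=0$.*

In particular, EMA makes no error of order $1/p$ in the number of eigenvalues in these windows.

## 7 Band Center and Band Edge

We first expand $\Psi$ at $m=0$. Put
$$
u_k=\int w^{-k}dx=\frac1{(1-\alpha)^k(1+k\alpha)}.
$$
Since $1/w$ is bounded, the function $S-\int(m/w-S)^{-1}dx$ is analytic near $(m,S)=(0,-i)$. Its derivative in $S$ there is $2$. The implicit function theorem gives the expansion found in [2],
$$
s_0=-\frac iw\Big\{1+im\Big(\frac1w-\frac{u_1}2\Big)+O(m^2)\Big\}.
$$
Consequently
$$
\int w^2s_0^4=u_2+im(4u_3-2u_1u_2)+O(m^2),\qquad
-\int ws_0^2=u_1+im(2u_2-u_1^2)+O(m^2).
$$
Hence $\operatorname{Im}\Psi(m)=\gamma m+O(m^2)$, where $\gamma=u_1^2u_3+u_1u_2^2-u_1^3u_2$. Explicitly,
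$$
\gamma=\frac1{(1-\alpha)^5(1+\alpha)^2}\Big\{\frac1{1+3\alpha}+\frac{\alpha^2}{(1+\alpha)(1+2\alpha)^2}\Big\}>0. \tag{7.1}
$$
Thus, for each sufficiently small fixed $m>0$ and all large $p$, EMA predicts too few eigenvalues in $(-m\sqrt p,m\sqrt p]$. Taking $p\to\infty$ and then $m\to0$, the relative deficit times $p^2$ tends to $\gamma/u_1$. This equals $1$ at $\alpha=0$ and about $4.71$ at $\alpha=1/2$. It is of order $(1-\alpha)^{-4}$ as $\alpha\to1$.

We next take $\alpha=0$ and extend (6.9) across the band edge. For $m=2\cos\vartheta$ with $0\le\vartheta\le\pi$, we have $s_0=e^{-i\vartheta}$ and $\operatorname{Im}\Psi=-\frac14\sin8\vartheta$.

The EMA transform solves $T(s)=z$, and for $\operatorname{Im}s<0$,
$$
\operatorname{Im}T(s)=|\operatorname{Im}s|\Big(\frac1{|s|^2}-\frac{1+|s|^2/p}{|1-s^2/p|^2}\Big).
$$
Positivity of this expression implies $|s|^2<p/(p-1)$. The scaled $\rho_E$ therefore has the density $|\operatorname{Im}s|/\pi$, where $s$ is the boundary value at $m$.

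If $s$ is not real, the bracket vanishes. Then $|s|=1+O(1/p)$ and $m=2\operatorname{Re}s+O(1/p)$. For $m\ge m_p-p^{-3/2}$ this forces $s=1+o(1)$.

Near $1$, the function $T$ has a nondegenerate real minimum. So $T(s)=m_p+\zeta(s)^2$, where $\zeta$ is univalent, is real on the real axis, and has derivative close to $1$. A nonreal solution thus requires $m<m_p$ and satisfies $|\operatorname{Im}s|\le2\sqrt{m_p-m}$.

It follows that $1-F_E(\sqrt p\,m)=O(p^{-9/4})$ at $m=m_p-p^{-3/2}$. Since $\operatorname{Im}\Psi(2)=0$, Theorem 3 gives $1-F(\sqrt p\,m)=o(p^{-2})$ at the same point. Monotonicity covers all larger $m$, and the left edge is treated in the same way.

**Theorem 4.** *For Erdős–Rényi graphs, as $p\to\infty$, uniformly in $m\in\mathbb R$,*
$$
p^2(F-F_E)(\sqrt p\,m)\to
\begin{cases}
-\dfrac1{4\pi}\sin\Big(8\arccos\dfrac m2\Big),&|m|\le2,\\[4pt]
0,&|m|>2.
\end{cases}
$$
*In particular, $\sup_\mu|F(\mu)-F_E(\mu)|\sim1/(4\pi p^2)$.*

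## 8 Discussion

The Gaussian ansatz of [3, 4] gives true bounds at every finite mean degree. The reason is formula (3.2), in which the neglected fluctuations appear as products of eight Stieltjes transforms. The same formula gives the leading error for large $p$.

Formula (7.1) identifies a discrepancy at the band center which grows quickly with the heterogeneity of the degrees. Its derivation does not involve eigenvector localisation, which was suggested as a possible cause in [4]. It is an asymptotic statement, however, and does not determine how much of the discrepancy seen at $p=10$ comes from the atom at zero.

Two questions remain. For $\alpha>0$ we have not shown that (6.9) is uniform over the whole tail. It would also be interesting to know whether the single defect approximation [3] has a remainder of definite sign, and whether it can supply a bound in the opposite direction.
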